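\documentclass[letterpaper,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\diam}{diam}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\title{Continuous-Time Consensus under Symmetric Rules\\ and Independent Unpredictable Clocks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study continuous-time consensus systems with bounded state-dependent weights in which the interaction rule is symmetric, but each agent applies it only when its own schedule tells it to look. Nothing then forces an interaction to be returned. We prove that such a system, if well posed, converges almost surely along paths of finite expected length under three conditions: the schedules are independent; an agent's expected attention, forecast a fixed time ahead, is bounded below; and either the weights are Lipschitz or every activation has a minimal size. No connectivity or smallness condition is needed. For nonzero stationary ergodic schedules, the forecast condition is necessary and sufficient for convergence under all symmetric Lipschitz rules, where rules may depend on time and on past states. For round-robin polling with i.i.d.\ slot lengths in a compact interval of $(0,\infty)$, convergence is guaranteed for all Lipschitz influence functions exactly when the slot length is not deterministic. We apply the results to robots that exchange no messages.
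\end{abstract}

\section{Introduction}

Let $n$ agents hold values $x_i\in\R^d$ governed by
\begin{equation}\label{eq:intro}
\dot x_i=\sum_{j=1}^n a_{ij}\,(x_j-x_i),\qquad a_{ij}\ge0 .
\end{equation}
In many models of robots, flocks and opinions, the weights have the form
\begin{equation}\label{eq:product}
a_{ij}=\sigma_{ij}\,w_{ij}(t,x),\qquad w_{ij}=w_{ji}.
\end{equation}
The \emph{rule} $w_{ij}$ says how strongly two agents should interact, for instance as a function of their distance. The \emph{attention} $\sigma_{ij}\in[0,1]$ says whether $i$ is currently looking at $j$. It is not symmetric: agents sleep, poll their neighbors in turn, lose incoming links, or sweep a narrow sensor around them.

Martin and Hendrickx \cite{MH} used such systems to motivate their theory of non-instantaneous reciprocity. They proved convergence when the interactions that actually take place are returned over time. In their application to robots, this is secured by an explicit rule obliging each robot to reciprocate. We address the question that this leaves open: \emph{when is the symmetry of the rule enough by itself?} A perfectly fair periodic schedule turns out to be insufficient. On the other hand, for Lipschitz rules, an arbitrarily small independent jitter in each clock is sufficient.

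After reviewing earlier work, we state the results in Section~\ref{sec:main}. Section~\ref{sec:ex} gives examples and shows why the hypotheses are needed. Section~\ref{sec:app} treats mobile robots, Section~\ref{sec:proofs} proves the main theorems, and Section~\ref{sec:ccl} concludes.

\subsection*{State of the art}

Hendrickx and Tsitsiklis \cite{HT} showed that \eqref{eq:intro} converges, with finite length, under the cut-balance condition
\begin{equation}\label{eq:cb}
\sum_{i\notin S,\,j\in S}a_{ij}(t)\le K\sum_{i\notin S,\,j\in S}a_{ji}(t)
\qquad\text{for all $t$ and all sets $S$ of agents.}
\end{equation}
Under persistent connectivity, $K$ may grow slowly \cite{MG}. The theorem of \cite{MH} asks for \eqref{eq:cb} only after integration over consecutive intervals $[t_p,t_{p+1}]$, on each of which every weight has integral at most $M$. Sliding windows are treated in \cite{Xia}, and a bounded additive imbalance in \cite{PFT}. All these conditions bear on the realized weights. They do not follow from \eqref{eq:product}, because the rule may be active when $i$ looks at $j$ and inactive when $j$ looks at $i$.

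Touri and Langbort \cite{TL} proved almost sure convergence of endogenous random averaging in discrete time, when the self-weights are bounded below and \eqref{eq:cb} holds in conditional expectation at every step. This covers attention that is drawn afresh at each step, and it needs no regularity of the rule. It does not cover schedules in which an agent is known to stay asleep while its neighbor is awake. Markovian and ergodic networks do have memory, but the results in \cite{MBS,TJ} concern weights that do not depend on the state.

Results based on persistent excitation \cite{Moreau,BCGR} allow state dependence when the weights have a lower bound that ensures connectivity. Rules of limited range have no such bound. Finally, algorithms for asynchronous robots with limited visibility \cite{KKNPS} rely on moves designed to preserve visibility, rather than on a given law of the form \eqref{eq:intro}.

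\subsection*{Reciprocity without coordination}

Suppose that nobody can be sure, long in advance, that $j$ will be inattentive. Along a path of the agents that is \emph{fixed beforehand}, $j$ then returns a fixed fraction of the influence it exerts, on average. The difficulty is that the true path depends on the clocks. The other agents might lock on to the clock of $j$ and come within range only when $j$ looks away.

Our starting observation is that the clock of $j$ reaches the rest of the system only through the motion of $j$. An agent can therefore be evaded only to the extent that it has been moved. The agents at the boundary of the group can afford only a finite amount of motion, and we propagate this fact inward.

\subsection*{Contributions}

Theorem~\ref{th:main} shows that, for well-posed systems with bounded weights and independent sources of randomness, it suffices to check reciprocity \emph{in forecast and along fixed paths}. The weights must be Lipschitz, or else every activation must have a minimal size. The theorem contains the convergence theorem of \cite{MH} as its deterministic case. Theorem~\ref{th:local} applies it to symmetric rules with unpredictable attention. Theorem~\ref{th:iff} shows that, for nonzero stationary ergodic attention, our unpredictability condition is exactly what is needed for convergence under all symmetric Lipschitz rules, including those that depend on time and on past states.

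The use of partial sums of sorted values comes from \cite{HT}. Comparing a process with a decoupled copy is a familiar device in stochastic approximation with correlated noise \cite{KY}. There, the error is small because the step size is small. Here it is not small, and the work consists in charging it to agents of lower rank. Our counterexamples let one agent oscillate among nearly motionless ones, as do the example in \cite{MH} and the recent examples for heterogeneous confidence bounds in \cite{PZ}.

\section{Problem Statement and Main Results}\label{sec:main}

Let $\NN=\{1,\dots,n\}$. The initial values are deterministic, have diameter $\Delta$, and lie in a compact convex set $X\subset\R^d$. A \emph{path} is a continuous map $y:\R^+\to X^n$, and $\|y\|_t=\max_i\max_{s\le t}|y_i(s)|$, where $|\cdot|$ is the Euclidean norm.

Agent $i$ has a private source of randomness $\xi_i$, with values in a standard Borel space, which is revealed through a filtration $(\FF^i_t)$. \emph{The sources $\xi_1,\dots,\xi_n$ are independent.} The weights are functions $a_{ij}(t,y,\xi_i)\in[0,W]$, with $a_{ii}=0$. They are causal: on each $[0,T]$, they are jointly measurable with respect to $t$, $y|_{[0,T]}$ and $\FF^i_T$. We usually omit the argument $\xi_i$. The system is
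\begin{equation}\label{eq:sys}
x_i(t)=x_i(0)+\int_0^t\sum_{j\in\NN}a_{ij}(s,x)\,(x_j(s)-x_i(s))\,ds .
\end{equation}

To \emph{stop agent $j$ at time $s$} is to replace $a_{ji}(t,\cdot)$ by $0$ for all $i$ and all $t>s$. We call the system \emph{well posed} if, for every realization, \eqref{eq:sys} and each of its stopped versions have exactly one solution on every $[0,T]$. Solutions stay in the convex hull of the initial values. The \emph{activity} of agent $j$ is
\[
e_j(t)=\sum_{i\in\NN}a_{ji}(t,x)\,|x_i(t)-x_j(t)|,
\]
so that $|\dot x_j|\le e_j$.

Let $\E^j_s$ denote integration over $\xi_j$ against a regular conditional law given $\FF^j_s$, \emph{with the path held fixed}. For integers $p\ge H\ge1$, define the forecast
\[
\beta_{ji}(p,y)=\E^j_{p-H}\int_{p-H}^{p+H}a_{ji}(t,y)\,dt .
\]
In $\beta_{ji}(p,x)$, the trajectory is substituted after the integration. This quantity is thus not the conditional expectation of the realized weights.

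\begin{assumption}[Reciprocity in forecast]\label{as:rec}
There are $K$ and $H$ such that, for every integer $p\ge H$, almost surely, all paths $y$ and all $S\subset\NN$ satisfy
\[
\sum_{i\notin S,\,j\in S}\int_p^{p+1}a_{ij}(t,y)\,dt\le K\sum_{i\notin S,\,j\in S}\beta_{ji}(p,y).
\]
\end{assumption}

We must also prevent a negligible motion from having a large immediate effect. Section~\ref{sec:gain} shows that convergence can fail otherwise.

\begin{assumption}[Finite sensitivity]\label{as:sens}
One of the following holds.

\noindent a) \emph{Lipschitz weights.} For every $T>0$ there is $L_T$ such that, for all realizations and all $i,j,t$,
\[
|a_{ij}(t,y)-a_{ij}(t,y')|\;|y_j(t)-y_i(t)|\le L_T\|y-y'\|_t
\]
whenever $y=y'$ on $[0,t-T]$. For $t<T$, the paths are unrestricted.

\noindent b) \emph{Minimal activation.} There are $\varepsilon_0,H_1>0$ such that, almost surely, for all $i,j$ and $t\ge H_1$,
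\[
a_{ji}(t,x)>0\quad\Longrightarrow\quad\int_{t-H_1}^{t+H_1}e_j(s)\,ds\ge\varepsilon_0 .
\]
\end{assumption}

Weights that are uniformly Lipschitz in the current state satisfy (a). The factor $|y_j-y_i|$ allows them to depend on bearings as well. Condition (a) implies well-posedness. Indeed, the right-hand side of \eqref{eq:intro} is then Lipschitz in the path on bounded time intervals. One composes it with the projection onto $X^n$ and applies Picard iteration; the distance from each $x_i$ to $X$ cannot increase. Condition (b) involves no continuity.

\begin{theorem}\label{th:main}
Suppose that system \eqref{eq:sys} is well posed and satisfies Assumptions~\ref{as:rec} and~\ref{as:sens}. Then
\begin{equation}\label{eq:length}
\E\int_0^\infty\sum_{j\in\NN}e_j(t)\,dt\le C\Delta,
\end{equation}
where $C$ depends only on $n$, $d$, $W$, $\diam X$ and the constants in the assumptions. Almost surely, every $x_i$ has a limit $x_i^*$, and $x_i^*=x_j^*$ whenever $\int_0^\infty a_{ij}(t,x)\,dt=\infty$ or $\sum_p\beta_{ij}(p,x)=\infty$. Under Assumption~\ref{as:sens}(b), all weights vanish after an almost surely finite time.
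\end{theorem}

\begin{remark}
In the setting of \cite{MH}, let a new time variable advance on $[t_p,t_{p+1}]$ at a rate proportional to $(t_{p+1}-t_p)^{-1}+\sum_{i,j}a_{ij}(t)$, normalized so that this interval has length one. The new weights are at most $1+n^2M$. They satisfy Assumption~\ref{as:rec} with $H=1$ and Assumption~\ref{as:sens}(a) with $L_T=0$. Theorem~\ref{th:main} therefore recovers the convergence and the agreement along persistent edges proved there.
\end{remark}

The next assumption can be checked one pair at a time. It describes \eqref{eq:product} when $\kappa=1$ and $\delta=0$. The constant $\kappa$ allows for unequal gains and saturation, and $\delta>0$ lets an agent hold a weight for a while after an observation.

\begin{assumption}[Symmetric rule and unpredictable attention]\label{as:local}
There are causal functions $\sigma_{ij}(t,y,\xi_i)\in[0,1]$ and $w_{ij}(t,y)\ge0$, the latter deterministic, and constants $\kappa\ge1$, $\delta\ge0$ and $H_0,c>0$, such that for all $i\ne j$:

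\noindent a) $w_{ij}=w_{ji}$;

\noindent b) $\kappa^{-1}b_{ij}\le a_{ij}\le\kappa\, b_{ij}$, where $b_{ij}(t,y)=\sup_{(t-\delta)^+\le s\le t}\sigma_{ij}(s,y)\,w_{ij}(s,y)$;

\noindent c) for every $s\ge0$, almost surely, $\E^i_s[\sigma_{ij}(t,y)]\ge c$ for all $t\ge s+H_0$ and all paths $y$.
\end{assumption}

The horizon $H_0$ may be arbitrarily long, and the attention may be perfectly predictable over shorter periods.

\begin{theorem}\label{th:local}
Assumption~\ref{as:local} implies Assumption~\ref{as:rec}. Hence a well-posed system satisfying Assumptions~\ref{as:sens} and~\ref{as:local} obeys the conclusions of Theorem~\ref{th:main}. Moreover, almost surely, $x_i^*=x_j^*$ whenever $\int_0^\infty w_{ij}(t,x)\,dt=\infty$.
\end{theorem}

For stationary ergodic attention, condition (c) cannot be weakened.

\begin{theorem}\label{th:iff}
Let $(\sigma(t))_{t\in\R}$ be a stationary ergodic c\`adl\`ag process with values in $[0,1]$ and $\E\sigma(0)>0$. Let $\sigma_1,\sigma_2,\dots$ be independent copies. The following are equivalent.

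\noindent (i) There are $H_0,c>0$ such that $\E[\sigma(H_0)\mid\sigma(s),\,s\le0]\ge c$ almost surely.

\noindent (ii) The system with weights $a_{ij}=\sigma_i(t)\,w_{ij}(t,y)$ converges almost surely for all $n$, $d$ and initial values, and for every bounded, deterministic, causal, symmetric rule $w$ satisfying the inequality in Assumption~\ref{as:sens}(a).

\noindent If (i) fails, then (ii) already fails for three agents on a line.
\end{theorem}

\section{Examples}\label{sec:ex}

\subsection{Unpredictable and predictable clocks}

Assumption~\ref{as:local}(c) holds if $\sigma_{ij}$ is a continuous-time Markov chain on $\{0,1\}$ with positive rates. It also holds for clocks that are almost periodic.

A \emph{cyclic clock} runs through $r$ modes in a fixed order and spends one slot in each. The slot lengths are i.i.d.\ with a law $\mu$ supported in $[T_{\min},T_{\max}]\subset(0,\infty)$. The initial phase is arbitrary: the first slot may have any mode and any length in $(0,T_{\max}]$. The filtration reveals the length of a slot when it begins. We call the clock \emph{jittered} if $\mu$ is not a point mass.

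\begin{lemma}\label{lem:clock}
For a jittered cyclic clock there are $H_0,c>0$ such that, from any state at time $s$, each mode has probability at least $c$ at every time $t\ge s+H_0$.
\end{lemma}

\begin{proof}
Take $l<l'$ in the support of $\mu$. Put $v_0=l/2+rll'/(l'-l)$ and $H_0=v_0+T_{\max}$. Condition on the past at time $t-H_0$, and take the start of the next slot as the origin. The target time becomes some $v\in[v_0,H_0]$.

The inequalities $Nl\le v-l/2\le Nl'$ define an interval of length at least $r$ for $N$. We can thus choose an integer $N$ in it such that slot $N+1$ has the desired mode. Some sum of $N$ terms, each equal to $l$ or $l'$, lies in $[v-l'+l/2,\,v-l/2]$. If the first $N$ slots have these lengths and the next has length $l'$, that slot covers $[v-l/2,v+l/2]$. It still covers $v$ if each length changes by at most $l/(4N+4)$. Since $N\le H_0/l$, the probability of this event is bounded below.
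\end{proof}

Condition (i) of Theorem~\ref{th:iff} fails for a periodic sleep schedule with uniform random phase. It also fails for a stationary alternating renewal process whose sleep durations have a Pareto law. In that case, an agent that has slept for a very long time is very likely to sleep for $H_0$ more.

\subsection{Round-robin polling: necessity of jitter and of independence}

Let each agent poll the $n-1$ others in turn, using its own cyclic clock with law $\mu$. If $q_i(t)$ is the agent polled by $i$, the dynamics are
\begin{equation}\label{eq:rr}
\dot x_i=\varphi(|x_{q_i(t)}-x_i|)\,(x_{q_i(t)}-x_i),
\end{equation}
where $\varphi\ge0$ is Lipschitz. For compactly supported $\varphi$, this is a bounded-confidence model.

\begin{proposition}\label{prop:rr}
a) If the clocks are independent and $\mu$ is not a point mass, then \eqref{eq:rr} converges almost surely, and each pair satisfies $x_i^*=x_j^*$ or $\varphi(|x_i^*-x_j^*|)=0$.

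\noindent b) If $\mu$ is a point mass, there are a smooth non-increasing $\varphi$, and initial positions and phases for six agents in the plane, for which \eqref{eq:rr} does not converge.

\noindent c) Convergence can also fail when the six agents derive their slots from one shared jittered clock, although Assumptions~\ref{as:sens}(a) and~\ref{as:local} then hold.
\end{proposition}

\begin{proof}
Part (a) follows from Lemma~\ref{lem:clock} and Theorem~\ref{th:local}. We prove (b) and (c) together.

Let $h>0$ be small. Let $\tau(t)$ start at $0$ and increase linearly by $1/4$ during each tick of a clock. For (b), the ticks have length $h/4$. For (c), they are i.i.d.\ and uniform on $\frac h4[1-h^2,1+h^2]$. In both cases $h\dot\tau=1+O(h^2)$.

Identify the plane with $\mathbb C$ and put $\zeta=e^{2\pi\mathrm i/5}$. Place five outer agents at $\zeta^k$, where $k$ is taken modulo $5$, and call $z$ the position of the sixth. The sixth agent polls agent $k$ when $\tau\in[k,k+1)$. Agent $k$ polls the sixth when $\tau\in[k-\frac54,k-\frac14)$, and uses its other four slots for the other outer agents. In case (c), Lemma~\ref{lem:clock} with $20$ modes gives Assumption~\ref{as:local}(c).

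Consider the candidate trajectory in which the outer agents stay fixed and $\dot z=\zeta^k-z$ for $\tau\in[k,k+1)$. Let $P$ be the piecewise affine curve with $P(k)=\zeta^k/(\zeta-1)$. It satisfies $P'=\zeta^k$ on $(k,k+1)$ and $P(\tau+1)=\zeta P(\tau)$. In particular it has mean zero, so $P_1(\tau)=\int_0^\tau P$ is bounded. Take $z(0)=hP(0)$ and set $v=z-hP(\tau)+h^2P_1(\tau)$. Then $v(0)=0$ and
\[
\dot v=-v+h^2P_1(\tau)+(1-h\dot\tau)\,(\zeta^k-hP(\tau))=-v+O(h^2).
\]
Hence $z=hP(\tau)+O(h^2)$ uniformly in time, and $z$ does not converge. Moreover,
\[
|z-\zeta^k|=1-h\operatorname{Re}P(\tau-k)+O(h^2).
\]
At $-2,-1,0,1$, the function $\operatorname{Re}P$ takes the values $0,-\cos\frac\pi5,-\frac12,\frac12$. It is therefore at least $-0.5$ on $[0,1]$ and at most $-0.57$ on $[-\frac54,-\frac14]$.

Choose $\varphi=1$ on $[0,1+0.52h]$ and $\varphi=0$ on $[1+0.55h,\infty)$. For small $h$, the sixth agent always has weight one toward the agent it polls, and it is out of range whenever it is polled. The outer agents are more than $1.17$ apart, so they are out of each other's range. The candidate is thus the trajectory. Multiplying $\varphi$ by a constant rescales time, which gives (b) for any slot length.
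\end{proof}

In (b), every ordered pair receives exactly one fifth of the time. Adding any independent jitter to this example makes it converge almost surely.

\subsection{Necessity of Assumption~\ref{as:sens}}\label{sec:gain}

\begin{proposition}
There is a well-posed system satisfying Assumption~\ref{as:local} that almost surely does not converge.
\end{proposition}

\begin{proof}
Start three agents at $0,\frac12,1$. Let $\sigma_2=1$, and let $\sigma_1,\sigma_3$ be independent Markov chains on $\{0,1\}$ with unit rates. Set $a_{ij}=\sigma_iw_{ij}$, with $w_{13}=w_{31}=0$ and
\[
w_{j2}(t,y)=w_{2j}(t,y)=e^{-t}+\ind\{y_j(t)=y_j((t-1)^+)\},\qquad j=1,3 .
\]
Every solution satisfies $x_1<x_2<x_3$. An outer agent therefore moves monotonically, and strictly so whenever it is awake and not stopped. The indicator is thus determined by the clocks alone. The equations reduce to linear ones, which gives well-posedness.

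The indicator vanishes at almost every time at which $j$ is awake. Hence $a_{j2}\le e^{-t}$ almost everywhere, and $x_3-x_1\ge e^{-2}$. Almost surely, there are arbitrarily late unit intervals on which $a_{21}=1+e^{-t}$ and $a_{23}=e^{-t}$, and others on which these values are exchanged. A limit of $x_2$ would have to equal the limits of both $x_1$ and $x_3$.
\end{proof}

\section{Application to mobile robots that exchange no messages}\label{sec:app}

As in \cite{MH}, consider planar robots with a maximal speed $v_{\max}$:
\begin{equation}\label{eq:robots}
\dot x_i=\sat(F_i),\qquad F_i=\sum_{j}b_{ij}\,(x_j-x_i),\qquad \sat(F)=F\min(1,v_{\max}/|F|).
\end{equation}
This is \eqref{eq:sys} with $a_{ij}=b_{ij}\min(1,v_{\max}/|F_i|)$. For bounded $b_{ij}$, the last factor is bounded below on $X^n$, as Assumption~\ref{as:local}(b) requires.

The protocol of \cite{MH} tolerates arbitrary wake-up times with spacings bounded above and below. In return, each robot must know when it has influenced another and respond, and the speed must be small relative to the gap between two distance thresholds. We assume independent noise in the schedules, and need neither a response rule nor a small speed.

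\emph{Rotating sensors.} Let the sensor of robot $i$ point in the direction $\vartheta_i(t)=\vartheta_i(0)+\omega_it+\epsilon B_i(t)$, where the $B_i$ are independent Brownian motions. Its beam profile $\chi$ is a nonzero Lipschitz function from the circle to $[0,1]$, and may be arbitrarily narrow. For a symmetric Lipschitz function $\varphi:X^2\to\R^+$, set
\[
b_{ij}=\sigma_{ij}\,\varphi(x_i,x_j),\qquad\sigma_{ij}=\chi\big(\arg(x_j-x_i)-\vartheta_i(t)\big),
\]
with $\sigma_{ij}=1$ when $x_i=x_j$.

\begin{proposition}
For every $\epsilon>0$, the robots with rotating sensors converge almost surely and travel a finite expected distance. Each pair satisfies $x_i^*=x_j^*$ or $\varphi(x_i^*,x_j^*)=0$.
\end{proposition}

\begin{proof}
Given the past up to $s\le t-1$, the density of $\vartheta_i(t)$ on the circle has a uniform positive lower bound. This gives Assumption~\ref{as:local} with $\delta=0$. The angle between nonzero vectors $v$ and $v'$ is at most $\pi|v-v'|/|v|$. Hence $b_{ij}$ satisfies the inequality of Assumption~\ref{as:sens}(a); the case of a zero vector is immediate. It follows that $F_i$ and the saturation factor are Lipschitz in the state, so $a_{ij}$ satisfies that inequality too. Apply Theorem~\ref{th:local}.
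\end{proof}

\emph{Sharp sensors with a blind zone.} Let $\Gamma\subset X^2$ be any closed symmetric set of pairs of positions at distance at least $d_0>0$. It may encode a maximal range or lines of sight. Each robot alternates between waking and sleeping according to its own independent jittered cyclic clock, with waking slots taken to be closed. Robot $i$ \emph{detects} $j$ at time $s$ if it is awake and $(x_i(s),x_j(s))\in\Gamma$. Fix $\delta>0$. Set $b_{ij}(t)=1$ if there was such a detection in $[t-\delta,t]$, and $b_{ij}(t)=0$ otherwise.

\begin{proposition}
Almost surely, the robots with sharp sensors all stop in finite time, in a configuration in which no pair belongs to $\Gamma$.
\end{proposition}

\begin{proof}
Suppose a solution is known on $[0,t]$. If $i$ detected $j$ in $(t-\delta,t]$, then $b_{ij}=1$ just after $t$. Otherwise, since detection times form a closed set, $b_{ij}=0$ just after $t$ for every continuous extension. The solution thus extends uniquely to the right, as the solution of a Lipschitz equation. Speeds are bounded, so it also extends to any finite endpoint. The same holds for the stopped systems, which proves well-posedness.

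Assumption~\ref{as:local} holds with $w_{ij}=\ind_\Gamma(x_i,x_j)$, by Lemma~\ref{lem:clock}. After a detection, the weight is at least $1/\kappa$ and the distance is at least $d_0/2$ for a time $\min(\delta,d_0/(4v_{\max}))$. This gives Assumption~\ref{as:sens}(b) with $H_1=\delta$. By Theorem~\ref{th:local}, all weights eventually vanish. A pair remaining in $\Gamma$ would be detected at the next waking slot, so there is none.
\end{proof}

\begin{remark}
Dependence on the past also covers flocking. Let $x_i$ be a velocity and $r_i(t)=r_i(0)+\int_0^tx_i$ a position. If $\varphi\ge0$ is bounded and Lipschitz, the rule $w_{ij}=\varphi(|r_i-r_j|)$ satisfies Assumption~\ref{as:sens}(a) with $L_T$ proportional to $T$. Under independent jittered polling, the velocities therefore converge almost surely, even if $\varphi$ has compact support.
\end{remark}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{th:main}}

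Throughout, $C$ denotes constants with the dependence stated in the theorem. Fix an integer $B\ge H+H_1$, where $H_1=0$ under Assumption~\ref{as:sens}(a). For integers $p\ge B$, put
\[
I_p=[p-H,p+H],\qquad J_p=[p-B,p+B].
\]
Also put $\ell=2B$, $\lambda=n^2W$, $\theta=e^{-\lambda\ell}$ and $A=\sum_je_j\le\lambda\Delta$. Weights written without arguments are evaluated along $x$.

The first lemma says that the weights of an agent follow their forecast, up to a centered term and an error controlled by \emph{that agent's own} activity.

\begin{lemma}\label{lem:decouple}
Let $i\ne j$, $p\ge B$ and $\rho=\min_{t\in I_p}|x_i(t)-x_j(t)|$. There is a random variable $Z_{ji}$ with
\begin{equation}\label{eq:Z}
|Z_{ji}|\le4HW,\qquad\rho\,|Z_{ji}|\le C\int_{J_p}e_j,
\end{equation}
such that, for every bounded measurable function $\gamma$ of $x(p-B)$,
\begin{equation}\label{eq:decouple}
\E[\gamma\,\beta_{ji}(p,x)]=\E\Big[\gamma\Big(\int_{I_p}a_{ji}+Z_{ji}\Big)\Big].
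\end{equation}
\end{lemma}

\begin{proof}
Let $y$ solve the system in which $j$ is stopped at time $p-H$. By uniqueness, $y=x$ on $[0,p-H]$. Let $\GG$ be generated by $\FF^j_{p-H}$ and the $\xi_l$ with $l\ne j$. The equation for $y$ has $\GG$-measurable coefficients and a unique solution. The graph of $y$ is therefore measurable, and the measurable projection theorem shows that $y$ is $\GG$-measurable up to null sets. So is $\gamma$. By independence, the conditional law of $\xi_j$ given $\GG$ is its conditional law given $\FF^j_{p-H}$. Consequently,
\[
\E\Big[\int_{I_p}a_{ji}(t,y)\,dt\;\Big|\;\GG\Big]=\beta_{ji}(p,y).
\]
This gives \eqref{eq:decouple} with
\[
Z_{ji}=\beta_{ji}(p,x)-\beta_{ji}(p,y)+\int_{I_p}\big(a_{ji}(t,y)-a_{ji}(t,x)\big)\,dt .
\]
The first bound in \eqref{eq:Z} is clear. For the second, it suffices to show that
\begin{equation}\label{eq:sens}
\rho\,|a_{ji}(t,x,\xi')-a_{ji}(t,y,\xi')|\le C\int_{J_p}e_j
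\end{equation}
for all $t\in I_p$ and every value $\xi'$ of the source of $j$.

Under Assumption~\ref{as:sens}(a), we have $|x_j-y_j|\le\int_{I_p}e_j$ on $I_p$. For $l\ne j$ and almost every $t\in I_p$, we have $|\dot x_l-\dot y_l|\le n(L_{2H}+2W)\|x-y\|_t$. Gronwall's inequality gives $\|x-y\|_{p+H}\le C\int_{I_p}e_j$, and a further use of (a) gives \eqref{eq:sens}.

Under Assumption~\ref{as:sens}(b), there are two cases. If all weights $a_{jl}(t,x)$ vanish on $I_p$, then $x$ solves the stopped system on $[0,p+H]$. Thus $x=y$ there, and the left side of \eqref{eq:sens} is zero. Otherwise $\int_{J_p}e_j\ge\varepsilon_0$, while the left side is at most $W\diam X$.
\end{proof}

We now rank the agents. Fix a unit vector $u$, put $z_i=u\cdot x_i$, and sort these values as $z_{(1)}\le\dots\le z_{(n)}$, breaking ties by index. Let $S_k(t)$ be the set of the $k$ lowest agents. For $k<n$, define
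\[
g_k=z_{(k+1)}-z_{(k)},\qquad\alpha_k=\sum_{i\notin S_k,\,j\in S_k}a_{ij}\le\lambda,\qquad D_k=\alpha_kg_k .
\]
Thus $D_k$ is the downward pull across the $k$th gap. By continuity, $S_k$ is constant on any interval on which $g_k>0$. For $k\le n$, define
\[
R_k=\sum_{j\in S_k}\sum_ia_{ji}|z_i-z_j|,\qquad A_k=\sum_{j\in S_k}e_j,\qquad Q_k=A_k+\sum_{l<k}D_l .
\]
The functions $g_k$, $D_k$, $R_k$, $A_k$ and $Q_k$ are at most $C\Delta$. Extending a range of integration by a bounded length therefore costs at most $C\Delta$.

\begin{lemma}\label{lem:rank}
For every $T$ and $k\le n$,
\begin{equation}\label{eq:R}
\int_0^TR_k\le n\Delta+2\sum_{l<k}\int_0^TD_l .
\end{equation}
For $k<n$, we have $\dot g_k\ge-\alpha_kg_k-Q_k$ almost everywhere, and hence
\begin{equation}\label{eq:gap}
g_k(t')\ge\theta g_k(t)-\int_t^{t+\ell}Q_k\qquad\text{for }t'\in[t,t+\ell].
\end{equation}
\end{lemma}

\begin{proof}
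Two Lipschitz functions have equal derivatives almost everywhere on the set where they coincide. So $\dot z_{(l)}$ is almost everywhere the derivative of the value of the agent of rank $l$. Writing each positive difference as a sum of gaps gives
\begin{equation}\label{eq:down}
\sum_{j\in S_k}\sum_ia_{ji}(z_j-z_i)^+\le\sum_{l<k}D_l .
\end{equation}
It follows that $\sum_{l\le k}\dot z_{(l)}\ge R_k-2\sum_{l<k}D_l$, which integrates to \eqref{eq:R}. Applying \eqref{eq:down} with $k+1$ gives $\dot z_{(k+1)}\ge-\sum_{l\le k}D_l$, while $\dot z_{(k)}\le A_k$. This proves the differential inequality, and \eqref{eq:gap} follows since $\alpha_k\le\lambda$.
\end{proof}

Lemma~\ref{lem:decouple} can only be used with a multiplier that is known in advance. We therefore replace the gap by its recent minimum,
\[
m_k(t)=\min_{(t-\ell)^+\le s\le t}g_k(s).
\]
The next lemma shows that little is lost by doing so.

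\begin{lemma}\label{lem:min}
For every $T$ and $k<n$,
\[
\int_0^TD_k\le C\Big(\Delta+\int_0^T(\alpha_km_k+Q_k)\Big).
\]
\end{lemma}

\begin{proof}
We drop the index $k$. The function $m$ is Lipschitz. If $m(t)<g(t)$, then $m(t')\ge m(t)$ for $t'$ slightly larger than $t$. Almost everywhere on $\{m=g\}$, we have $\dot m=\dot g\ge-\alpha m-Q$. Hence $(\dot m)^-\le\alpha m+Q$ almost everywhere. Since $0\le m\le\Delta$,
\begin{equation}\label{eq:mplus}
\int_0^{T+\ell}(\dot m)^+\le\Delta+\int_0^{T+\ell}(\alpha m+Q).
\end{equation}
Minimizing \eqref{eq:gap} over $t'$ gives
\[
\theta g(t)\le m(t+\ell)+\int_t^{t+\ell}Q\le m(t)+\int_t^{t+\ell}\big((\dot m)^++Q\big).
\]
Multiply by $\alpha(t)\le\lambda$ and integrate to obtain
\[
\theta\int_0^TD\le\int_0^T\alpha m+\lambda\ell\int_0^{T+\ell}\big((\dot m)^++Q\big).
\]
Together with \eqref{eq:mplus}, this proves the lemma.
\end{proof}

\begin{proposition}\label{prop:key}
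For every $u$, $T$ and $k<n$,
\[
\E\int_0^TD_k\le C\Big(\Delta+\E\int_0^TQ_k\Big).
\]
\end{proposition}

\begin{proof}
Fix $p\ge B$, and put $\gamma=g_k(p-B)$ and $S=S_k(p-B)$. For $t\in[p,p+1]$, the time $p-B$ belongs to $[t-\ell,t]$. Hence $m_k(t)\le\gamma$, and $S_k(t)=S$ whenever $m_k(t)>0$. Assumption~\ref{as:rec} holds for all paths and sets simultaneously, so it applies to $x$ and $S$. Using it, and then Lemma~\ref{lem:decouple} with the multipliers $\gamma\ind\{i\notin S,\,j\in S\}$, we get
\begin{equation}\label{eq:window}
\E\int_p^{p+1}\alpha_km_k\le K\,\E\sum_{i\notin S,\,j\in S}\gamma\,\beta_{ji}(p,x)
\le K\,\E\sum_{i\notin S,\,j\in S}\gamma\Big(\int_{I_p}a_{ji}+|Z_{ji}|\Big).
\end{equation}

We claim that each term of the last sum is at most $C\int_{J_p}Q_k$. If $\int_{J_p}Q_k\ge\theta\gamma/2$, this holds because the bracket is at most $6HW$. Otherwise, \eqref{eq:gap} gives $g_k\ge\theta\gamma/2>0$ throughout $J_p$. On that interval we then have $S_k=S$, so $e_j\le A_k\le Q_k$, and also $|x_i-x_j|\ge\theta\gamma/2$. By \eqref{eq:Z},
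\[
\gamma\Big(\int_{I_p}a_{ji}+|Z_{ji}|\Big)\le\frac{2\rho}{\theta}\Big(\int_{I_p}a_{ji}+|Z_{ji}|\Big)\le C\int_{J_p}e_j\le C\int_{J_p}Q_k,
\]
which proves the claim.

Each time belongs to at most $2B+1$ intervals $J_p$. Summing \eqref{eq:window} over $B\le p\le T$ gives $\E\int_0^T\alpha_km_k\le C(\Delta+\E\int_0^TQ_k)$. Lemma~\ref{lem:min} completes the proof.
\end{proof}

If $d=1$, then $A_k=R_k$, and an induction on $k$ now yields \eqref{eq:length}. If $d>1$, an agent of low rank can reveal its clock by moving orthogonally to $u$, which $R_k$ does not record. We handle this by averaging over $u$.

\begin{proof}[Proof of Theorem~\ref{th:main}]
Fix $T$. Write $\av F$ for $\E\int_0^TF$, averaged over $u$ uniform on the unit sphere. All the averages below are finite. For a unit vector $v$, let $c_d>0$ be the mean of $|u\cdot v|$, and let $\nu(\eta)$ be the probability that $|u\cdot v|<\eta$. Neither depends on $v$, and $\nu(\eta)\to0$ as $\eta\to0$.

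For $0<\eta\le1$, we have
\[
A_k\le\frac{R_k}{\eta}+\sum_{i,j}a_{ji}|x_i-x_j|\,\ind\{|z_i-z_j|<\eta|x_i-x_j|\}.
\]
The trajectory does not depend on $u$, so $\av{A_k}\le\av{R_k}/\eta+\nu(\eta)\av A$. Proposition~\ref{prop:key} and \eqref{eq:R} then give
\begin{equation}\label{eq:induction}
\av{D_k}\le\frac{C}{\eta}\Big(\Delta+\sum_{l<k}\av{D_l}\Big)+C\nu(\eta)\av A,
\end{equation}
with $C$ independent of $\eta$ and $T$.

We show by induction on $k$ that, for every $\epsilon>0$, there is $C_{k,\epsilon}$ independent of $T$ such that
\[
\av{D_k}\le C_{k,\epsilon}\Delta+\epsilon\av A .
\]
First choose $\eta$ so that $C\nu(\eta)\le\epsilon/2$ in \eqref{eq:induction}. Then apply the induction hypothesis to each $l<k$, with $\epsilon\eta/(2Cn)$ in place of $\epsilon$. For $k=1$, the sum is empty and the first step suffices.

Now \eqref{eq:R} with $k=n$ yields
\[
c_d\av A=\av{R_n}\le\Big(n+2\sum_{l<n}C_{l,\epsilon}\Big)\Delta+2n\epsilon\av A .
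\]
Take $\epsilon=c_d/(4n)$, absorb the last term, and let $T\to\infty$. This proves \eqref{eq:length}.

Since $|\dot x_j|\le e_j$, the trajectory converges almost surely, and $x_i^*\ne x_j^*$ forces $\int_0^\infty a_{ij}<\infty$. To treat the forecasts, apply Lemma~\ref{lem:decouple} with $\gamma_p=|x_i(p-B)-x_j(p-B)|$. We have $\gamma_p\le\rho+\int_{J_p}A$, so \eqref{eq:Z} and \eqref{eq:decouple} give
\[
\E[\gamma_p\beta_{ji}(p,x)]\le C\,\E\int_{J_p}A .
\]
Thus $\sum_p\gamma_p\beta_{ji}(p,x)$ is almost surely finite. If $x_i^*\ne x_j^*$, then $\gamma_p$ has a positive limit, and $\sum_p\beta_{ji}(p,x)<\infty$. The same holds with $i$ and $j$ exchanged.

Finally, $\int_{t-H_1}^{t+H_1}e_j\to0$ almost surely. Under Assumption~\ref{as:sens}(b), all weights must therefore vanish for large $t$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:local}}

Take an integer $H\ge H_0+\delta+1$ and let $p\ge H$. Almost surely, $\E^j_{p-H}[\sigma_{ji}(s,y)]\ge c$ for all $s\ge p-\delta$ and all $y$.

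If $\delta=0$, put $\bar w=\int_p^{p+1}w_{ij}(t,y)\,dt$. Then $\int_p^{p+1}a_{ij}(t,y)\,dt\le\kappa\bar w$, and the symmetry of $w$ gives $\beta_{ji}(p,y)\ge c\bar w/\kappa$.

If $\delta>0$, put $\bar w=\sup_{s\in[p-\delta,p+1]}w_{ij}(s,y)$. Again $\int_p^{p+1}a_{ij}(t,y)\,dt\le\kappa\bar w$. For each $s\in[p-\delta,p+1]$, we have $a_{ji}(t,y)\ge\sigma_{ji}(s,y)w_{ij}(s,y)/\kappa$ for all $t\in[s,s+\delta]\subset[p-H,p+H]$. Integrating, applying $\E^j_{p-H}$ and taking the supremum over $s$ gives $\beta_{ji}(p,y)\ge c\delta\bar w/\kappa$.

In both cases the inequality of Assumption~\ref{as:rec} holds pair by pair, and $\beta_{ji}(p,y)$ is at least a positive constant times $\int_p^{p+1}w_{ij}(t,y)\,dt$. The remaining claims follow from Theorem~\ref{th:main}.\hfill$\square$

\subsection{Proof of Theorem~\ref{th:iff}}

Let $\FF_s$ be generated by $\sigma(t)$ for $t\le s$. If (i) holds, stationarity and the tower property give $\E[\sigma(t)\mid\FF_s]\ge c$ for each $t\ge s+H_0$. By right-continuity, this holds under the regular conditional law for all such $t$ at once. Theorem~\ref{th:local} then gives (ii).

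Suppose now that (i) fails, and put $\bar\sigma=\E\sigma(0)$. We start three agents at $0,\frac12,1$ and set $w_{13}=0$, so that $x_1<x_2<x_3$ at all times. The rule is built in successive stages $k=1,2,\dots$ of deterministic lengths. In stage $k$, a weak interaction reads the clock of an outer agent. After a wait of $k$ time units, the link is switched on if that agent is likely to be inattentive.

\emph{Step 1: a predictor.} The event $\{\E[\sigma(k)\mid\FF_0]<2^{-k}\}$ has positive probability. Its indicator $f$ satisfies $\E[f\sigma(k)]<2^{-k}\E f$, and this strict inequality survives a small change of $f$ in $L^1$. The integrals $\int_{-r}^0\sigma$, for rational $r>0$, generate $\FF_0$ up to null sets, because a stationary c\`adl\`ag process has no fixed jump time. We may therefore take
\[
f=\psi(Y_1,\dots,Y_q),\qquad Y_l=\int_{-r_l}^0\sigma,
\]
with $\psi$ Lipschitz and $[0,1]$-valued. By right-continuity, there is $\eta\in(0,1]$ such that
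\begin{equation}\label{eq:predict}
\E[fg]<2^{-k}\,\E f,\qquad\text{where } g=\frac1\eta\int_k^{k+\eta}\sigma .
\end{equation}
In particular $\E f>0$. Write $f_j(s)$ and $g_j(s)$ for these functionals applied to $\sigma_j(s+\cdot)$, and put $R=\max_lr_l$. The time-$\tau$ map of an ergodic flow on a standard probability space is ergodic for all but countably many $\tau$ \cite{PS}. Fix such a $\tau>R+k+1$.

\emph{Step 2: the rule.} A \emph{trial} at time $s$ with the outer agent $j\in\{1,3\}$ sets
\[
w_{j2}=w_{2j}=
\begin{cases}
\epsilon&\text{on }[s-R,s],\\[2pt]
\psi(\hat Y)/(N\eta\,\E f)&\text{on }[s+k,s+k+\eta],
\end{cases}
\qquad
\hat Y_l=\frac{|y_j(s)-y_j(s-r_l)|}{\epsilon\max(|y_2(s)-y_j(s)|,\gamma)} .
\]
Stage $k$ consists of $2N$ trials spaced by $\tau$, the first $N$ with $j=1$ and the others with $j=3$. The rule is zero otherwise. We will take $N\ge1/(\eta\,\E f)$ and $\epsilon\le\min(1,1/(2NR))$. Then $w\le1$, and $w_{12}+w_{23}$ has integral at most $1+2/\E f$ over the stage.

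The distance $|x_2-x_j|$ decreases at a relative rate of at most $2w_{j2}$. It therefore has a deterministic positive lower bound up to the end of stage $k$, independent of the current $N$ and $\epsilon$. We take $\gamma$ to be this bound. Along the trajectory we then have $|\dot x_j|=\epsilon\sigma_j|x_2-x_j|$ on $[s-R,s]$, and hence
\[
\int_{s-r_l}^s\sigma_j\le\hat Y_l\le e^{2\epsilon R}\int_{s-r_l}^s\sigma_j .
\]
Thus, for fixed $N$, as $\epsilon\to0$ and uniformly over realizations,
\[
\int_{\text{stage }k}a_{j2}\to\frac{\sum_sf_j(s)g_j(s)}{N\,\E f},
\qquad
\int_{\text{stage }k}a_{2j}\to\Pi_j:=\frac{\sum_sf_j(s)g_2(s)}{N\,\E f},
\]
where the sums run over the trials with agent $j$.

\emph{Step 3: the parameters.} Put $U_j=\sum_sf_j(s)/(N\,\E f)$ and $V_j=\sum_sg_2(s)/N$, with the same sums. By stationarity and the mean ergodic theorem, $U_j\to1$ and $V_j\to\bar\sigma$ in $L^2$ as $N\to\infty$. Independence gives $\E[\Pi_1\Pi_3]=\E[V_1V_3]\to\bar\sigma^2$. Since $\Pi_j\le U_j$, we also have $\Pi_j-\min(\Pi_j,1)\to0$ in $L^2$. Therefore
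\[
\E\min(\Pi_1,\Pi_3,1)\ge\E[\min(\Pi_1,1)\min(\Pi_3,1)]\to\bar\sigma^2 .
\]
Choose $N$ large and then $\epsilon$ small. Using \eqref{eq:predict}, we obtain
\begin{equation}\label{eq:stage}
\E\int_{\text{stage }k}a_{j2}\le2^{-k}\quad(j=1,3),\qquad
\E\min\Big(\int_{\text{stage }k}a_{21},\int_{\text{stage }k}a_{23},1\Big)\ge\frac{\bar\sigma^2}2 .
\end{equation}

The resulting rule satisfies Assumption~\ref{as:sens}(a). In stage $k$, it is Lipschitz in the path and depends only on $y|_{[0,t-k]}$. Only the finitely many stages $k<T$ therefore contribute to $L_T$.

\emph{Step 4: failure of convergence.} By the first part of \eqref{eq:stage}, almost surely,
\[
\inf_t\,(x_3-x_1)\ge\exp\Big(-\int_0^\infty(a_{12}+a_{32})\Big)>0 .
\]
If the trajectory converges, then $x_2^*\ne x_j^*$ for some $j\in\{1,3\}$. During the trials with this agent in stage $k$, agent $2$ moves monotonically by $\int a_{2j}|x_j-x_2|$. This displacement tends to zero, so $\int_{\text{stage }k}a_{2j}\to0$. Almost sure convergence would thus make the minimum in \eqref{eq:stage} tend to zero almost surely, and hence in mean. This contradicts \eqref{eq:stage}.\hfill$\square$

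\section{Conclusion}\label{sec:ccl}

Agents that follow a bounded symmetric rule do not need a protocol for returning each other's influence, provided that their attention is independent and uniformly unpredictable, and that the system is well posed with finite sensitivity. Our examples show that neither unpredictability, nor independence, nor finite sensitivity can be dropped. For nonzero stationary ergodic attention and Lipschitz rules with memory, the unpredictability condition is exact.

Several questions remain. We bound the distance traveled, with a constant that we have not optimized, but not the time needed to converge. The weights may depend on the past, but the attraction is always toward current positions. Finally, a sharp confidence threshold with no blind zone satisfies neither part of Assumption~\ref{as:sens}, and we do not know whether jitter ensures convergence in that case.

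\begin{thebibliography}{99}

\bibitem{MH} S. Martin and J. M. Hendrickx, ``Continuous-time consensus under non-instantaneous reciprocity,'' \emph{IEEE Trans. Autom. Control}, vol.~61, no.~9, 2016; arXiv:1409.8332.

\bibitem{HT} J. M. Hendrickx and J. N. Tsitsiklis, ``Convergence of type-symmetric and cut-balanced consensus seeking systems,'' \emph{IEEE Trans. Autom. Control}, vol.~58, no.~1, 2013; extended version, arXiv:1102.2361.

\bibitem{MG} S. Martin and A. Girard, ``Continuous-time consensus under persistent connectivity and slow divergence of reciprocal interaction weights,'' \emph{SIAM J. Control Optim.}, vol.~51, no.~3, 2013.

\bibitem{Xia} W. Xia, G. Shi, Z. Meng, M. Cao, and K. H. Johansson, ``Persistent flows and non-reciprocal interactions in deterministic networks,'' arXiv:1705.07532, 2017.

\bibitem{PFT} R. Parasnis, M. Franceschetti, and B. Touri, ``Towards a Perron-Frobenius theorem for strongly aperiodic stochastic chains,'' arXiv:2204.00573, 2022.

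\bibitem{TL} B. Touri and C. Langbort, ``On endogenous random consensus and averaging dynamics,'' \emph{IEEE Trans. Control Netw. Syst.}, vol.~1, no.~3, 2014.

\bibitem{MBS} I. Matei, J. S. Baras, and C. Somarakis, ``Convergence results for the linear consensus problem under Markovian random graphs,'' \emph{SIAM J. Control Optim.}, vol.~51, no.~2, 2013.

\bibitem{TJ} A. Tahbaz-Salehi and A. Jadbabaie, ``Consensus over ergodic stationary graph processes,'' \emph{IEEE Trans. Autom. Control}, vol.~55, no.~1, 2010.

\bibitem{Moreau} L. Moreau, ``Stability of continuous-time distributed consensus algorithms,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2004.

\bibitem{BCGR} M. Bentaibi, L. Caravenna, J.-P. A. Gauthier, and F. Rossi, ``Consensus in multiagent systems under communication failure,'' arXiv:2410.10486, 2024.

\bibitem{KKNPS} D. Kirkpatrick, I. Kostitsyna, A. Navarra, G. Prencipe, and N. Santoro, ``Separating bounded and unbounded asynchrony for autonomous robots: Point convergence with limited visibility,'' arXiv:2105.13042, 2021.

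\bibitem{KY} H. J. Kushner and G. G. Yin, \emph{Stochastic Approximation and Recursive Algorithms and Applications}, 2nd ed. Springer, 2003.

\bibitem{PZ} A. V. Proskurnikov and I. Zabarianska, ``Cycles of arbitrary period in multidimensional heterogeneous Hegselmann-Krause dynamics,'' arXiv:2611.21656, 2026.

\bibitem{PS} C. Pugh and M. Shub, ``Ergodic elements of ergodic actions,'' \emph{Compositio Math.}, vol.~23, 1971.

\end{thebibliography}

\end{document}
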